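# Critical Dimensions for Sufficient Conditions in Variational Obstacle Avoidance with Convex Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goodman and Colombo certify local optimality of a modified Riemannian cubic through the non-vanishing of a determinant. We ask what this test says about global optimality when the potential is a convex, decreasing function of the squared distance to a point-obstacle, with non-zero first and second derivatives at zero. In $\mathbb R^n$, the test certifies global optimality if and only if $n\ge5$. For a class of potentials containing the Gaussians, local minimizers with bounded boundary data have action bounded independently of the duration $T\ge1$ when $n\ge3$. In the plane, curves passing the test can exceed the minimum by an arbitrarily large factor. Among complete connected manifolds which are locally symmetric or have dimension at most five, the test is global for all such potentials only on $\mathbb R^n$ with $n\ge5$.

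## 1. Introduction

Planning the motion of a mechanical system often means joining two prescribed states at the least cost. When the cost is the total squared covariant acceleration, the candidates are the Riemannian cubics of Noakes et al. (1989) and Crouch and Silva Leite (1995). Their second variation was studied by Camarinha et al. (2001).

Obstacles can be included by adding a repulsive potential to the action. Necessary conditions for this problem were derived by Bloch et al. (2017, 2021), and local minimizers were studied by Goodman (2022). Goodman and Colombo (2023) showed that the absence of biconjugate points suffices for local optimality. On Lie groups, they expressed this condition through a determinant and specialized it to the point-obstacle potentials $f(d^2(\cdot,o))$. Their result does not compare a certified curve with distant competitors.

Several earlier works suggest that such a comparison is possible when $f$ is convex. Ignat et al. (2020) proved that a stable Ginzburg–Landau critical point which omits a direction of the target is a global minimizer. The same principle underlies low-rank semidefinite programming (Burer and Monteiro, 2003; Journée et al., 2010). For hard spherical obstacles, Graesdal et al. (2026) identified a semidefinite relaxation with planning in additional dimensions, and Kamm et al. (2026) gave a global optimality certificate for minimum-acceleration motion around one ball.

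In this paper, we determine how far the conclusion of the determinant test can be strengthened for convex $f$. We first adapt the argument of Ignat et al. to show that the test is global in $\mathbb R^n$ for $n\ge5$, and construct counterexamples in every lower dimension. We then find a second threshold: under growth and decay conditions on $f$, the error stays bounded over long time intervals for bounded data when $n\ge3$, but not when $n=2$. Finally, we give a pointwise curvature condition under which an arbitrarily small obstacle defeats the test, whatever the dimension. This settles the question for Lie groups with bi-invariant metrics.

## 2. Background on modified Riemannian cubics

Let $Q$ be a complete connected Riemannian manifold of dimension $n$, with curvature $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$. Let $\Omega$ be the space of $H^2$ curves $q:[a,b]\to Q$ with prescribed positions and velocities at both ends. For a smooth potential $V\ge0$, set
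$$J[q]=\int_a^b\Big(\tfrac12|D_t\dot q|^2+V(q)\Big)dt .$$
The critical points of $J$ are the smooth solutions of
$$D_t^3\dot q+R(D_t\dot q,\dot q)\dot q=-\operatorname{grad}V(q),$$
and are called *modified cubics*. An *$\Omega$-local minimizer* minimizes $J$ in a $C^1$ neighborhood within $\Omega$.

A parallel frame identifies $T_q\Omega$ with $H_0^2([a,b],\mathbb R^n)$. In such a frame, with $Y=\dot q$, the second variation along a modified cubic is
$$I(X,X)=\int_a^b\Big(|\ddot X|^2+\langle F_2+F_3,X\rangle+\operatorname{Hess}V(X,X)\Big)dt,\tag{1}$$
where
$$F_2=2R(\ddot X,Y)Y+4R(\dot X,Y)\dot Y+R(X,\ddot Y)Y+3R(X,Y)\ddot Y+3R(X,\dot Y)\dot Y .$$
The remainder $F_3$ is a sum of contractions of $R,\nabla R,\nabla^2R$ which are linear in $(X,\dot X)$ and of degree at least three in $(Y,\dot Y)$. See Goodman and Colombo (2023, Propositions 1 and 2).

### 2.1 The determinant test

*Bi-Jacobi fields* are the solutions of the linear fourth-order Euler–Lagrange equation of $I$. Those with $X(a)=\dot X(a)=0$ form a space of dimension $2n$. Let $A(t)$ be the $2n\times2n$ matrix of the values $(X(t),\dot X(t))$ for a basis of this space. On a Lie group, this is the matrix of Goodman and Colombo (2023, Proposition 4), up to a change of frame.

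**Definition 1.** A modified cubic *passes the test* if $\det A(t)\ne0$ for all $t\in(a,b]$. It is a *spurious minimizer* if it passes the test but is not a global minimizer of $J$ on $\Omega$.

Curves that pass the test are $\Omega$-local minimizers (Goodman and Colombo, 2023, Theorem 3). The next lemma is classical. We include its proof because the endpoint matters.

**Lemma 1.** *The form $I$ is positive definite if and only if $\det A\neq0$ on $(a,b]$. It is non-negative if and only if $\det A\ne0$ on $(a,b)$.*

*Proof.* Let $\lambda(t)$ be the infimum of $I(X,X)$ over $X\in H^2_0([a,t],\mathbb R^n)$ with $\|X\|_{L^2}=1$. The terms of (1) after the first are bounded by $C\|X\|_{H^2}\|X\|_{L^2}$, so the infimum is attained. Rescaling to a fixed interval shows that $\lambda$ is continuous, and positive near $a$.

Extension by zero shows that $\lambda$ is non-increasing. It is strictly decreasing, since otherwise a non-zero solution of a linear ODE would vanish on an interval. Finally, $\lambda(t)=0$ implies $\det A(t)=0$, and $\det A(t)=0$ implies $\lambda(t)\le0$. Both claims follow. $\square$

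The same estimate shows that a positive definite $I$ is coercive in $H^2$. Positive definiteness therefore persists under small perturbations.

### 2.2 Point-obstacles

**Definition 2.** A *convex profile* is a smooth function $f:[0,\infty)\to[0,\infty)$ with $f'\le0$, $f''\ge0$ and $f'(0)<0<f''(0)$.

Examples are $e^{-s}$, the functions $(1+s)^{-\beta}$ with $\beta>0$, and $e^{-3/(1-s)}$ extended by zero for $s\ge1$.

In Sections 3 and 4 we take $Q=\mathbb R^n$ and
$$V(x)=\sum_{j=1}^m f_j(|x-o_j|^2),$$
where the $f_j$ are convex profiles. Let $W$ be the affine hull of the obstacles $o_j$, and let $k$ be its codimension. Thus $k=n$ for a single obstacle. We always place the origin in $W$.

Along a modified cubic $x$, define
$$p(t)=-2\sum_jf_j'(|x(t)-o_j|^2)\ge0,\qquad \ell(\varphi)=\int_a^b(\ddot\varphi^2-p\varphi^2)\,dt$$
for scalar $\varphi\in H_0^2$. Then
$$I(X,X)=\sum_{i=1}^n\ell(X^i)+4\sum_j\int_a^b f_j''(|x-o_j|^2)\,\langle x-o_j,X\rangle^2dt.\tag{2}$$
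For each $e\in W^\perp$, the function $\langle x,e\rangle$ solves the scalar equation
$$y^{(4)}=py.\tag{3}$$
Let $u_0,\dots,u_3$ be the solutions of (3) with $u_i^{(j)}(a)=\delta_{ij}$, and set $D=u_2\dot u_3-u_3\dot u_2$. Lemma 1 applies to $\ell$, with $D$ in place of $\det A$.

We will use the following positivity property, familiar from Leighton and Nehari (1958).

**Lemma 2.** *Suppose that a non-zero solution of (3) has $y,\dot y,\ddot y,y^{(3)}\ge0$ at $t_0$. Then these inequalities hold for all $t\ge t_0$, and $y(t)>0$ for $t>t_0$.*

*Proof.* The associated first-order system has non-negative coefficients, so its Picard iterates are non-negative. Hence $y$ is at least its cubic Taylor polynomial at $t_0$. $\square$

## 3. Sufficient conditions for global optimality in Euclidean space

The convexity argument below is that of Ignat et al. (2020). The spare direction it needs is available because (3) has only four independent solutions.

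**Theorem 1.** *Let $x$ be a modified cubic for the potential of Section 2.2. If $D\ne0$ on $(a,b)$, then $x$ is a global minimizer. If $k\ge5$, the following are equivalent:*

1. *$x$ is a global minimizer;*
2. *$x$ is an $\Omega$-local minimizer;*
3. *$\det A\ne0$ on $(a,b)$;*
4. *$D\neq0$ on $(a,b)$.*

*Proof.* Convexity of the $f_j$ gives
$$V(x+X)-V(x)\ge\langle\operatorname{grad}V(x),X\rangle-\tfrac p2|X|^2.$$
Since $x$ is critical, it follows that
$$J[x+X]-J[x]\ge\tfrac12\sum_i\ell(X^i)\qquad\text{for all }X\in H_0^2 .$$
Together with Lemma 1, this proves the first claim, and hence $4\Rightarrow1$. The implication $1\Rightarrow2$ is clear, and $2\Rightarrow3$ follows from Lemma 1.

If $k\ge5$, the linear map $e\mapsto\langle x,e\rangle$ from $W^\perp$ to the solutions of (3) annihilates a unit vector $e$. By (2), $I(\varphi e,\varphi e)=\ell(\varphi)$ for every $\varphi$. Thus $I\ge0$ implies $\ell\ge0$, which is $3\Rightarrow4$. $\square$

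**Remark 1.** The open interval cannot be replaced by $(a,b]$. Take one obstacle, let $x\equiv o_1$, and let $b$ be the first zero of $D$ after $a$. Then $x$ is a global minimizer, although $\det A(b)=0$. The "only if" parts of Corollary 1 and Proposition 4 of Goodman and Colombo (2023) must therefore be read with the endpoint excluded.

### 3.1 Spurious minimizers in codimension at most four

We now show that the number five is optimal.

**Theorem 2.** *Let $1\le k\le4$. Suppose that $m=1$, or that $f_j''>0$ on $[0,\infty)$ for all $j$. Then there is a point $o$, equal to the obstacle when $m=1$, with the following property. For every ball centered at $o$, there are a time interval and a non-empty open set of boundary data for which the ball contains both a spurious minimizer and a competitor of smaller action.*

*Proof.* Let $o$ maximize $V$ on the convex hull of the obstacles. Projection onto this hull does not increase the distance to any $o_j$, so $o$ maximizes $V$ on $\mathbb R^n$. In particular, the constant curve at $o$ is a modified cubic.

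Take $o$ as the origin and $a=0$. On a small ball $U$ centered at $o$, we have $f_j''(|x-o_j|^2)>0$ for all $j$, and $p\ge p_*>0$. Choose $b_0$ so large that $\int\ddot\psi^2<p_*\int\psi^2$ for some $\psi\in H^2_0([0,b_0])$.

Every modified cubic with a sufficiently small initial 3-jet remains in $U$ on $[0,b_0]$. By Lemma 1, its function $D$ has a first zero $b\in(0,b_0)$, and $\ell\ge0$ on $H_0^2([0,b])$. Lemma 2 gives $u_2(b),u_3(b)>0$. The kernel of $\ell$ is therefore spanned by
$$\varphi=u_3(b)u_2-u_2(b)u_3,\qquad\text{and }\ \ddot\varphi(0)>0 .$$

*Step 1: choice of the curve.* We choose $x$ so that the map $e\mapsto\langle x,e\rangle$ is injective on $W^\perp$ and has $\varphi$ in its range.

For $2\le k\le4$, let $e_{4-k},\dots,e_3$ be an orthonormal basis of $W^\perp$. Prescribe $x^{(i)}(0)=\eta e_i$ for $4-k\le i\le3$, with $\eta>0$ small, and let the other initial values be zero. Then $\langle x,e_i\rangle=\eta u_i$, which gives both properties.

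For $k=1$, let $e$ be a unit normal to $W$. For $\theta\in[0,\pi/2]$, prescribe
$$x(0)=\dot x(0)=0,\qquad \ddot x(0)=\eta\cos\theta\,e,\qquad x^{(3)}(0)=-\eta\sin\theta\,e .$$
The time $b$ is continuous in $\theta$. Indeed, $\ell$ is positive definite on $[0,t]$ for $t<b$ and takes negative values for $t>b$, and both conditions are open. Hence the map $\theta\mapsto\arctan(u_2(b)/u_3(b))$ has a fixed point in $[0,\pi/2]$. At this value, $\langle x,e\rangle=\eta(\cos\theta\,u_2-\sin\theta\,u_3)$ is a positive multiple of $\varphi$.

*Step 2: the curve passes the test on $[0,b]$.* All terms of (2) are non-negative. If $I(X,X)=0$, then $X=\varphi w$ for a constant vector $w$, and $\varphi\langle x-o_j,w\rangle\equiv0$ for all $j$. The zeros of $\varphi$ are isolated, so $\langle x-o_j,w\rangle\equiv0$.

The origin is an affine combination of the $o_j$. It follows that $\langle x,w\rangle\equiv0$, and then that $w\in W^\perp$. Step 1 gives $w=0$.

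*Step 3: breaking the symmetry.* Choose a unit vector $e\in W^\perp$ with $\langle x,e\rangle=c\varphi$, where $c>0$. Reflection in $e^\perp$ preserves $V$ and $U$. Thus $\tilde x=x-2c\varphi e$ is a second modified cubic passing the test, with the same boundary data and the same action as $x$.

Since $A(b)$ is invertible along both curves, each extends to a smooth family of modified cubics parametrized by the nearby boundary data. These curves still pass the test. Change the initial velocity by $\sigma e$. By the first variation formula, the derivatives of the two actions at $\sigma=0$ are
$$-\langle\ddot x(0),e\rangle=-c\ddot\varphi(0)\qquad\text{and}\qquad +c\ddot\varphi(0).$$
For small $\sigma\neq0$ the actions differ, and the curve with the larger action is spurious. This remains true for nearby boundary data. $\square$

**Corollary 1.** *For one obstacle in $\mathbb R^n$ with any fixed convex profile, spurious minimizers exist if and only if $n\le4$.*

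## 4. The action of local minimizers over long time intervals

We next examine the size of the error. Consider one obstacle at the origin, with a convex profile satisfying
$$f''\le\Lambda|f'|,\qquad f(s)=O(s^{-\beta})\ \text{ as }s\to\infty,\tag{4}$$
for some $\Lambda>0$ and $\beta>1/3$. This includes the Gaussians and the profiles $(1+s)^{-\beta}$ with $\beta>1/3$. We work on $[0,T]$ with $T\ge1$. In this section, $C$ denotes constants depending only on $f$.

Fix $\alpha\in[1,3/2)$ with $2\alpha\beta>1$, and set
$$r(t)=\frac{t(T-t)}{T},\qquad \rho=(1+r)^\alpha,\qquad \chi=r^2(1+r)^{\alpha-2}\in H^2_0([0,T]).$$
We have $\frac12\min(t,T-t)\le r\le\min(t,T-t)$, as well as $|\dot r|\le1$ and $(1+r)|\ddot r|\le 5/2$. Hence $|\ddot\chi|\le C(1+r)^{\alpha-2}$, and
$$\chi^2\le\min(t,T-t)^3,\qquad\int_0^T\ddot\chi^2dt\le C,\qquad\int_0^T\rho^{-2\beta}dt\le C.\tag{5}$$
Moreover, $\chi\ge\rho/4$ outside the set $\{r<1\}$, which has measure at most $4$.

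If the boundary positions and velocities have norm at most $B$, we also fix a curve $z\in\Omega$ which vanishes on $[\frac12,T-\frac12]$ and satisfies $\|z\|_{H^2}\le CB$.

In dimensions three and four, a modified cubic need not omit any direction. The next proof finds instead a direction in which the curve is controlled by its boundary values.

**Theorem 3.** *Let $n\ge3$, and let $f$ be a convex profile satisfying (4). Let $x$ be a modified cubic on $[0,T]$, $T\ge1$, whose boundary positions and velocities have norm at most $B$. If $I\geq 0$, and in particular if $x$ is an $\Omega$-local minimizer, then*
$$J[x]\le C(1+B^2),$$
*where $C$ is independent of $T$, $B$ and $n$.*

*Proof.* Let $u=u_3$, and let $\tilde u$ be the solution of (3) with 3-jet $(0,0,0,-1)$ at $T$. By Lemma 2 and its time reversal, $u>0$ on $(0,T]$ and $\tilde u>0$ on $[0,T)$. Since $u(0)=0$, they are independent, so their span has codimension two among the solutions of (3).

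Since $n\ge3$, there is a unit vector $e$ for which $y=\langle x,e\rangle$ lies in this span. As $u(0)=\tilde u(T)=0$,
$$y=y(T)\frac{u}{u(T)}+y(0)\frac{\tilde u}{\tilde u(0)} .$$
Define
$$P_+(t)=\frac16\int_t^Tp(s)(T-s)^3ds,\qquad P_-(t)=\frac16\int_0^tp(s)s^3ds .$$
Taylor's formula and Lemma 2 give
$$u(T)\ge u(t)+\frac16\int_t^T(T-s)^3p(s)u(s)\,ds\ge u(t)\big(1+P_+(t)\big).$$
Similarly, $\tilde u(0)\ge\tilde u(t)(1+P_-(t))$. Therefore
$$y^2\le2B^2\big[(1+P_+)^{-2}+(1+P_-)^{-2}\big].$$
By (5), $p\chi^2\le6|\dot P_\pm|$ for both signs. Each $P_\pm$ is monotone and non-negative, so $\int|\dot P_\pm|(1+P_\pm)^{-2}\le1$. Hence
$$\int_0^Tp\,y^2\chi^2dt\le24B^2 .$$

Now apply (2) to $X=\chi e$. Since $4f''(|x|^2)\le2\Lambda p$ and $I\ge0$,
$$\int_0^Tp\chi^2dt\le\int_0^T\ddot\chi^2dt+48\Lambda B^2 .$$
Using $p\le2|f'(0)|$ on $\{r<1\}$, we obtain
$$\int_0^Tp\rho^2dt\le C(1+B^2).\tag{6}$$

We claim that, at every time,
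$$f(|x|^2)+p|x|^2\le\tfrac32p\rho^2+C\rho^{-2\beta}.\tag{7}$$
If $|x|\le\rho$, this follows from the convexity inequality $f(|x|^2)\le f(\rho^2)+\frac12p\rho^2$. If $|x|>\rho$, it follows from (4) and the convexity inequality $s|f'(s)|\le2f(s/2)$. By (5) and (6), the left side of (7) has integral at most $C(1+B^2)$.

Finally, test the equation $x^{(4)}=px$ against $x-z\in H_0^2$. Young's inequality gives
$$\tfrac12\int_0^T|\ddot x|^2dt\le\int_0^T\Big(\tfrac12|\ddot z|^2+\tfrac32p|x|^2+\tfrac12p|z|^2\Big)dt\le C(1+B^2).$$
Adding the bound for $\int f(|x|^2)$ proves the theorem. $\square$

### 4.1 Trapped minimizers in the plane

In the plane, the same repulsive potentials hold a certified curve near the obstacle for all time.

**Theorem 4.** *Let $n=2$, and let $f$ be a convex profile satisfying (4). There is a uniform circular motion $x$ about the obstacle which is a modified cubic and passes the test on every interval. On $[0,T]$ with $T\ge1$, and with the boundary data of $x$,*
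$$J[x]=cT\qquad\text{and}\qquad\inf_\Omega J\le C,$$
*where $c>0$ and $C$ depend only on $f$.*

*Proof.* The function $s^{4/3}|f'(s)|$ vanishes at zero and is positive nearby. It tends to zero at infinity, because $|f'(s)|=O(s^{-1-\beta})$. At a maximum point $s_0$, we have
$$s_0f''(s_0)=\tfrac43|f'(s_0)|>0 .$$
Identify $\mathbb R^2$ with $\mathbb C$, and define $\omega>0$ by $\omega^4=-2f'(s_0)$. Then $x=\sqrt{s_0}\,e^{i\omega t}$ is a modified cubic, and its Lagrangian is a positive constant $c$.

Write $X=(\xi+i\eta)e^{i\omega t}$ with real $\xi,\eta\in H_0^2$, extended by zero to $\mathbb R$. By (2),
$$I(X,X)=\int\Big(|\ddot X|^2-\omega^4|X|^2+\tfrac83\omega^4\xi^2\Big)dt .$$
Take Fourier transforms at frequency $\omega\nu$. Up to a positive factor, $I(X,X)$ is the integral over $\nu$ of
$$\big((\nu+1)^4-1\big)|\hat\xi+i\hat\eta|^2+\tfrac83|\hat\xi|^2 .$$
The even and odd parts of $(\nu+1)^4-1$ are $E=\nu^4+6\nu^2$ and $O=4\nu(\nu^2+1)$. Since $\xi$ and $\eta$ are real, the even part of the integrand is at least
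$$(E+\tfrac83)|\hat\xi|^2+E|\hat\eta|^2-2|O||\hat\xi||\hat\eta| .$$
This form is positive definite for $\nu\ne0$, because
$$E\big(E+\tfrac83\big)-O^2=\nu^4\Big((\nu^2-2)^2+\tfrac83\Big).$$
Thus $I$ is positive definite, and $x$ passes the test by Lemma 1.

For a unit vector $e$, the curve $z+\chi e$ belongs to $\Omega$. Its acceleration is bounded in $L^2$ by (5). Outside a set of measure at most $4$, its norm is at least $\rho/4$. By (4) and (5), its action is at most $C$. $\square$

## 5. Spurious minimizers on curved manifolds

We return to a general manifold $Q$ of dimension $n\ge2$. Let $q$ be a cubic for $V=0$, with positive definite index form $I$, on an interval containing $0$ in its interior. Suppose that $v=\dot q(0)\neq0$ and that $q(t)\ne q(0)$ for $t\neq0$. Define a positive symmetric operator $\Gamma$ on $v^\perp$ by
$$\langle\Gamma e,e\rangle=\max_{X\in T_q\Omega}\big(2\langle e,X(0)\rangle-I(X,X)\big).$$
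It measures the displacement of the curve under a transverse force at time $0$.

The next lemma shows that if one direction is softer than all the others, a small obstacle can be passed stably on either side. A simple eigenvalue plays the same role in the trust-region problem (Martínez, 1994).

**Lemma 3.** *Suppose that the largest eigenvalue $\gamma$ of $\Gamma$ is simple, and let $f$ be a compactly supported convex profile. Then there are $\mu>0$ and $y_0\in v^\perp$ such that, for all small $\varepsilon>0$, the smooth potential*
$$V_\varepsilon=\mu\varepsilon f\big(d^2(\cdot,o_\varepsilon)/\varepsilon^2\big),\qquad o_\varepsilon=\exp_{q(0)}(\varepsilon y_0),$$
*has a spurious minimizer with the boundary data of $q$. This curve tends to $q$ as $\varepsilon\to0$.*

*Proof.* Let $J_0$ and $J_\varepsilon$ be the actions for the potentials $0$ and $V_\varepsilon$. For $X$ in a bounded subset of $T_q\Omega$, set
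$$\mathcal E_\varepsilon(X)=\varepsilon^{-2}\big(J_\varepsilon[\exp_q(\varepsilon X)]-J_0[q]\big).$$
The functional $J_0$ is smooth in this chart and $q$ is critical. Hence the acceleration part of $\mathcal E_\varepsilon$ converges to $\frac12I(X,X)$ in $C^2$ on bounded sets.

Since $d(q(t),q(0))\ge c|t|$ for some $c>0$, only times $t=\varepsilon s$ with $s$ bounded contribute to the potential part. In a parallel frame,
$$\varepsilon^{-2}d^2\big(\exp_{q(\varepsilon s)}(\varepsilon\xi),o_\varepsilon\big)\longrightarrow|sv+\xi-y_0|^2$$
smoothly on compact sets of $(s,\xi)$. The evaluation maps $X\mapsto X(\varepsilon s)$ converge in operator norm to $X\mapsto X(0)$, uniformly for bounded $s$. Consequently, $\mathcal E_\varepsilon$ converges in $C^2$ on bounded sets to
$$\mathcal E(X)=\tfrac12I(X,X)+\Psi(|\pi X-y_0|^2),\qquad\Psi(\sigma)=\mu\int_{\mathbb R}f(\sigma+s^2|v|^2)\,ds,$$
where $\pi X$ is the orthogonal projection of $X(0)$ onto $v^\perp$.

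Write $X=X_0+X_1$, with $X_0\in\ker\pi$ and $X_1$ in the $I$-orthogonal complement of $\ker\pi$. With $y=\pi X$,
$$\mathcal E=\tfrac12I(X_0,X_0)+\tfrac12\langle\Gamma^{-1}y,y\rangle+\Psi(|y-y_0|^2).$$
Choose $\mu$ so that $-2\Psi'(0)>1/\gamma$, and then $h>0$ so that $-2\Psi'(h^2)=1/\gamma$. Then $f'(h^2)<0$. Since $f'$ eventually vanishes, $f''$ is positive somewhere on $(h^2,\infty)$, and so $\Psi''(h^2)>0$.

Let $e$ be a unit eigenvector for $\gamma$. For $y_0=0$, the points $(X_0,y)=(0,\pm he)$ are critical and have equal values. Their Hessian in $y$ is
$$\Gamma^{-1}-\gamma^{-1}\mathrm{Id}+4h^2\Psi''(h^2)\,e\otimes e,$$
which is positive definite because $\gamma$ is simple.

For $y_0=\theta e$, the two critical values have derivatives $\pm h/\gamma$ at $\theta=0$. Fix a small $\theta\ne0$. Then $\mathcal E$ has two critical points with coercive Hessians and different values. By $C^2$ convergence and the implicit function theorem, so does $\mathcal E_\varepsilon$ for small $\varepsilon$. By Lemma 1, the one with the larger value is a spurious minimizer. $\square$

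For $\xi\in T_oQ$, let $K_\xi=R(\cdot,\xi)\xi$ be the Jacobi operator. Consider the following condition at a point $o$.

**(C)** *For some $\xi_+,\xi_-\in T_oQ$, the smallest eigenvalue of $K_{\xi_+}-K_{\xi_-}$ has multiplicity at most two.*

**Theorem 5.** *Suppose that $n\geq 2$ and that (C) holds at $o$. Then, for every neighborhood $U$ of $o$, there is a smooth potential $f(d^2(\cdot,o'))$, with a convex profile and support in $U$, which has a spurious minimizer contained in $U$.*

*Proof.* We construct a short cubic to which Lemma 3 applies.

*Step 1: a scalar form.* On $[-\delta,1]$, consider
$$\varphi(t)=\begin{cases}(1+t/\delta)^2\big(2\delta-(1+3\delta)t\big),&t\le0,\\[2pt](1-t)^2\big(2\delta+(3+\delta)t\big),&t\ge0.\end{cases}$$
This is a $C^2$ piecewise cubic in $H^2_0$ with $\varphi(0)>0$. Integration by parts gives a constant $N>0$ such that $\int\ddot\varphi\ddot\psi=N\psi(0)$ for all $\psi\in H_0^2$. For polynomials $\tau$, set
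$$S(\tau)=\int_{-\delta}^1\Big(\varphi^2(3\dot\tau^2+4\tau\ddot\tau)-2\dot\varphi^2\tau^2\Big)dt .$$
As $\delta\to0$, the functions $\varphi$ and $\dot\varphi$ remain bounded on $[-\delta,0]$, while $\varphi\to3t(1-t)^2$ smoothly on $[0,1]$. Direct integration gives
$$S(t)\to-\tfrac3{35},\qquad S(t^2)\to\tfrac4{35}.$$
Fix $\delta$ so small that $S$ is indefinite on the span of $t$ and $t^2$. Choose an $S$-orthogonal basis $\tau_\pm$ of this span with $S(\tau_\pm)=\pm1$.

*Step 2: choice of the velocity.* For $v\in T_oQ$, let $Y=v+\tau_+\xi_++\tau_-\xi_-$. Write $\kappa_e(\xi,\xi')=\langle R(e,\xi)\xi',e\rangle$, which is symmetric in $\xi$ and $\xi'$. Define a symmetric operator $M_v$ by
$$\langle M_ve,e\rangle=\int_{-\delta}^1\Big(\varphi^2\big[3\kappa_e(\dot Y,\dot Y)+4\kappa_e(Y,\ddot Y)\big]-2\dot\varphi^2\kappa_e(Y,Y)\Big)dt .$$
By Step 1, $M_0=K_{\xi_+}-K_{\xi_-}$.

Choose a unit vector $v_0$ in the lowest eigenspace of $M_0$ if that space has dimension two, and orthogonal to it otherwise. The compression of $M_0$ to $v_0^\perp$ then has a simple smallest eigenvalue. The same holds for the compression of $M_v$ to $v^\perp$, for all $v$ near a sufficiently small non-zero multiple of $v_0$.

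Among these vectors, choose $v$ so that
$$\frac1t\int_0^tY(s)\,ds\ne0\qquad\text{on }[-\delta,1],\tag{8}$$
where the value at $t=0$ is $v$. This excludes only a polynomial arc of vectors $v$, which has empty interior because $n\ge2$.

*Step 3: expansion of $\Gamma$.* Let $q_\lambda$ be the cubic for $V=0$ with $q_\lambda(0)=o$ and $D_t^j\dot q_\lambda(0)=\lambda Y^{(j)}(0)$ for $j=0,1,2$. For small $\lambda>0$, it exists on $[-\delta,1]$ and lies in $U$. In normal coordinates,
$$q_\lambda(t)=\lambda\int_0^tY(s)\,ds+O(\lambda^2|t|).$$
By (8), $q_\lambda(t)\ne o$ for $t\ne0$.

In a parallel frame, the cubic equation gives $\dot q_\lambda=\lambda Y+O(\lambda^3)$ in $C^2$. The curvature components differ from those at $o$ by $O(\lambda)$. By (1),
$$I(X,X)=\int|\ddot X|^2dt+\lambda^2I_2(X,X)+O(\lambda^3)\|X\|_{H^2}^2,$$
where $I_2(X,X)=\int\langle F_2,X\rangle$ is computed from the polynomial $Y$ and the curvature at $o$. In particular, $I$ is positive definite for small $\lambda$.

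For $X=\varphi e$, the integrand of $I_2$ is
$$2\varphi\ddot\varphi\,\kappa_e(Y,Y)+4\varphi\dot\varphi\,\kappa_e(Y,\dot Y)+\varphi^2\big[3\kappa_e(\dot Y,\dot Y)+4\kappa_e(Y,\ddot Y)\big].$$
Integrating the first term by parts gives $I_2(\varphi e,\varphi e)=\langle M_ve,e\rangle$.

At $\lambda=0$, the maximizer in the definition of $\Gamma$ is $\varphi e/N$. The Neumann series for the inverse of $I$ therefore yields
$$\langle\Gamma e,e\rangle=\frac{\varphi(0)}{N}|e|^2-\frac{\lambda^2}{N^2}\langle M_ve,e\rangle+O(\lambda^3)|e|^2,\qquad e\in v^\perp .$$
By Step 2, the largest eigenvalue of $\Gamma$ is simple for small $\lambda$. Lemma 3 completes the proof. $\square$

### 5.1 The obstacle avoidance problem on Lie groups and symmetric spaces

We say that *the test is global on $Q$* if no smooth potential $f(d^2(\cdot,o))$ with a convex profile has a spurious minimizer.

**Corollary 2.** *Let $Q$ be complete and connected. Suppose that one of the following holds:*

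1. *$Q$ has dimension at most five;*
2. *$n\geq 2$, and at some point the sectional curvatures are all positive or all negative;*
3. *$Q$ is locally symmetric, as is every Lie group with a bi-invariant metric.*

*Then the test is global on $Q$ if and only if $Q$ is isometric to $\mathbb R^n$ with $n\ge5$.*

*Proof.* Suppose first that $Q$ is not flat. We verify (C) at some point and apply Theorem 5.

In case 1, choose $K_\xi\ne0$. Since $K_\xi\xi=0$, its two extreme eigenvalues are distinct. One of them has multiplicity at most two, because $n\le5$. In case 2, zero is a simple extreme eigenvalue of $K_\xi$ for each $\xi\ne0$ at the given point. In both cases, (C) holds with $(\xi_+,\xi_-)$ equal to $(\xi,0)$ or $(0,\xi)$.

In case 3, the curvature tensor is that of a product of a Euclidean space and irreducible symmetric spaces. Condition (C) is unchanged when $R$ is replaced by $-R$. By duality, we may therefore assume that some irreducible factor has compact type.

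Choose $\xi$ in the open positive Weyl chamber of that factor. The top eigenspace $E$ of $K_\xi$ is the root space of the highest restricted root. By Helgason (1966), this space and the corresponding root vector span the tangent space of a totally geodesic submanifold of constant curvature $\kappa>0$. For a unit vector $e\in E$, the compression of $K_e$ to $E$ is thus $\kappa(\mathrm{Id}-e\otimes e)$, whose smallest eigenvalue is simple. By first-order perturbation theory, $K_{\eta e}-K_\xi=\eta^2K_e-K_\xi$ has a simple smallest eigenvalue for small $\eta>0$.

Now suppose that $Q$ is flat. If $n\le4$, apply Theorem 2 inside a Euclidean ball of $Q$, with a profile of small support.

If $n\ge5$ and $Q$ is not simply connected, take a non-constant geodesic loop $g:[0,1]\to Q$, and choose a potential whose support misses it. The cubic $g(3t^2-2t^3)$ has index form $\int|\ddot X|^2$ and positive action. The constant curve has the same boundary data and zero action, so the cubic is spurious.

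The remaining case is $Q=\mathbb R^n$ with $n\ge5$, where Theorem 1 applies. $\square$

In particular, the test is not global on $\mathrm{SO}(3)$ for any left-invariant metric, nor on hyperbolic space of any dimension. Condition (C) also holds on the Riemannian product $\mathrm{SO}(3)\times\mathbb R^3$ describing a free rigid body, since some Jacobi operator there has rank one or two. We do not know whether the conclusion of Corollary 2 holds for every complete connected manifold.
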